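# The effective dimension of entropy-regularized optimal transport between normal distributions: a sharp sample-size threshold and efficient estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy regularization is thought to make optimal transport easier to estimate in high dimension. We determine by how much for two $n$-variate normal distributions, when both sample sizes are proportional to $n$. Let $\lambda$ be the regularization parameter, and let $\nu_i$ be the eigenvalues of the product of the covariance matrices. We assume that they are bounded, and bounded away from zero if $\lambda=0$. The part of the transport cost that depends on the coupling undergoes a phase transition. For a common sample size $N$, the transition occurs when $N$ crosses the effective dimension $\sum_i\nu_i/(\nu_i+\lambda^2)$. For unequal sample sizes, the critical curve is an explicit hyperbola. Strictly above the threshold, the local minimax mean squared error converges to an explicit constant, which one estimator attains without knowledge of the spectrum. Strictly below it, the local minimax error grows like a power of $n$. For $\lambda>0$ and covariance matrices bounded by the identity, the threshold for the whole cost is $N=n/(1+\lambda^2)$.

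## 1. Introduction

In applications, probability measures are compared through samples. A common choice is the Wasserstein distance between normal models, which has a closed form [1] and underlies the Fréchet inception distance [2]. Entropy regularization was introduced as a computational device [3]. For normal distributions, the regularized problem also has a closed form, obtained by Tong and Kobayashi [4] and in [5, 6].

Tong and Kobayashi suspected that regularization improves statistical efficiency as well. Their experiments on covariance estimation suggested that the gain is largest when the dimension is high and the sample is small. We study this question for the estimation of the transport cost itself: how many observations does a given amount of regularization save?

Existing theory does not give the answer. The nonparametric bounds of [7, 8, 9] do not locate a threshold for the ratio of dimension to sample size. For the unregularized Gaussian cost, Reference [10] proved limit laws in fixed dimension, Reference [11] studied sample complexity, and Reference [12] considered unbiased estimation. Koltchinskii [13] developed a theory of asymptotic efficiency for functionals of a covariance matrix, in regimes where the dimension is of smaller order than the sample size.

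We observe $N_a$ vectors from $\mathcal N(0,\Sigma_a)$, $a=1,2$, where $n/N_a\to\gamma_a\in(0,\infty)$. The regularized cost is $\operatorname{tr}\Sigma_1+\operatorname{tr}\Sigma_2-2F_\lambda$. The difficulty lies in the coupling term $F_\lambda$, which is typically of order $n$. Suppose that the eigenvalues $\nu_i$ of $\Sigma_1\Sigma_2$ are bounded, are bounded away from zero if $\lambda=0$, and have a limiting distribution. Put
$$\alpha=\sum_i\frac{\nu_i^2}{(\nu_i+\lambda^2)^2},\qquad \beta=\sum_i\frac{\lambda^2\nu_i}{(\nu_i+\lambda^2)^2},$$
and consider the region
$$N_1>\alpha,\qquad N_2>\alpha,\qquad (N_1-\alpha)(N_2-\alpha)>\beta^2. \tag{1}$$
Our results are as follows.

- If the sample sizes lie inside (1) with a margin proportional to $n$, the local minimax mean squared error for $F_\lambda$ converges to an explicit constant $V_\lambda$. This constant is a series whose first term is the Cramér–Rao bound, and a single estimator attains it.
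- If they lie outside (1) with such a margin, the local minimax mean squared error is between $n^c$ and $n^{2-c}$ for some $c>0$. Since $V_\lambda$ stays bounded up to the boundary, the transition is a jump.
- For $N_1=N_2=N$, condition (1) reads $N>\sum_i\nu_i/(\nu_i+\lambda^2)$. At $\lambda=0$ this is $N>n$. For any fixed ratio $N/n$, however small, a sufficiently large $\lambda$ makes the error bounded.

Section 2 contains the definitions. Section 3 constructs the estimator, and Section 4 proves the lower bounds. Section 5 combines them into the threshold theorem.

Two works are closest to ours. Tiomoko and Couillet [14] estimated $F_0/n$ consistently for $N_1,N_2>n$ and asked why their method breaks down for smaller samples. Deitmar [15] estimated one-sample spectral statistics by Marchenko–Pastur inversion, with a nearly optimal rate and a central limit theorem, and identified the complex domain that inversion can reach. The contour in Section 3 lies in a two-sample analogue of that domain. Neither work proves a minimax lower bound. We show that, for $F_\lambda$, the obstruction applies to every estimator, and we find the optimal constant when it is absent.

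Our methods also have predecessors. Cycle statistics for spectral moments are due to Kong and Valiant [16]. Polynomial approximation paired with moment-matching priors goes back to [17, 18], and higher-order information bounds to Bhattacharyya [19]. Rotation-averaged likelihood ratios for finite-rank alternatives were studied in [20].

## 2. Preliminary

Throughout, $\lambda\ge0$ is fixed, covariance matrices are positive definite, and $n/N_a\to\gamma_a\in(0,\infty)$. We write $\gamma^{(n)}=(n/N_1,n/N_2)$. The operator norm is $\|\cdot\|$, and $c,C$ are positive constants that do not depend on $n$.

**Definition 2.1** (Regularized cost). For $P=\mathcal N(0,\Sigma_1)$ and $Q=\mathcal N(0,\Sigma_2)$, let
$$\tilde C_\lambda=\inf_{\pi\in\Pi(P,Q)}\int\|x-y\|^2d\pi+4\lambda\,\mathrm{KL}(\pi\,|\,P\otimes Q)=\operatorname{tr}\Sigma_1+\operatorname{tr}\Sigma_2-2F_\lambda,$$
where
$$F_\lambda=\sup_{\pi\in\Pi(P,Q)}\int x^{\mathsf T}y\,d\pi-2\lambda\,\mathrm{KL}(\pi\,|\,P\otimes Q).$$
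The entropy term is omitted if $\lambda=0$. The factor $4\lambda$ follows [4].

**Lemma 2.2.** *We have $F_\lambda=\sum_if(\nu_i)$, where*
$$f(\nu)=\int\log\Big(1+\frac{\nu}{u^2}\Big)\,\omega(du),\qquad \omega(du)=\frac1\pi\sqrt{1-\frac{\lambda^2}{u^2}}\;\mathbf 1_{u>\lambda}\,du. \tag{2}$$

*Proof.* By Theorem 3.3 of [4], the optimal coupling is normal with cross-covariance
$$\Sigma_1^{1/2}(\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}+\lambda^2I)^{1/2}\Sigma_1^{-1/2}-\lambda I.$$
Its canonical correlations are $c_i=(\sqrt{\nu_i+\lambda^2}-\lambda)/\sqrt{\nu_i}$, and its relative entropy is $-\frac12\sum_i\log(1-c_i^2)$. Hence $F_\lambda=\sum_if(\nu_i)$ with
$$f(\nu)=\sqrt{\nu+\lambda^2}-\lambda-\lambda\log\frac{\sqrt{\nu+\lambda^2}+\lambda}{2\lambda}.$$
For $\lambda=0$, we have $f(\nu)=\sqrt\nu$ by [1]. In both cases $f(0)=0$ and $f'(\nu)=1/\{2(\sqrt{\nu+\lambda^2}+\lambda)\}$. The substitution $u^2=t^2+\lambda^2$ shows that this equals $\int(\nu+u^2)^{-1}\omega(du)$. ∎

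We observe independent vectors $X_1,\dots,X_{N_1}\sim P$ and $Y_1,\dots,Y_{N_2}\sim Q$. For $\theta=(\Sigma_1,\Sigma_2)$, let $H_\theta=n^{-1}\sum_i\delta_{\nu_i}$. For $M>1$, let
$$I_M=\{\nu\ge0:\ 1/M\le\nu+\lambda^2\le M\}.$$

**Definition 2.3** (Local minimax risk). A sequence $\theta_n$ is *regular with limit $H$* if all $H_{\theta_n}$ are supported in one $I_M$ and converge weakly to $H$. Let $U_\varepsilon(\theta)$ be the set of pairs with $e^{-\varepsilon}\Sigma_a\preceq\Sigma_a'\preceq e^{\varepsilon}\Sigma_a$ for $a=1,2$. We put
$$\mathcal R_n(\varepsilon)=\inf_T\sup_{\theta\in U_\varepsilon(\theta_n)}E_\theta\{T-F_\lambda(\theta)\}^2,$$
where $T$ ranges over all estimators.

For invertible $G$, the transformation $(X,Y)\mapsto(GX,G^{-\mathsf T}Y)$ preserves $F_\lambda$ and maps these neighborhoods to one another. Write $\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}=OS^2O^{\mathsf T}$ with $O$ orthogonal and $S=\operatorname{diag}(\sqrt{\nu_i})$. The choice $G=S^{1/2}O^{\mathsf T}\Sigma_1^{-1/2}$ reduces any pair to $\Sigma_1=\Sigma_2=S$.

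**Definition 2.4** (Threshold and variance). For $u,v\in\mathbb C$ and $a,a'\in\{1,2\}$, define
$$r_u(\nu)=\frac1{\nu+u^2}\begin{pmatrix}\nu&-u\sqrt\nu\\ u\sqrt\nu&\nu\end{pmatrix},\qquad A(u,v)_{aa'}=\sqrt{\gamma_a\gamma_{a'}}\int r_u(\nu)_{aa'}\,r_v(\nu)_{aa'}\,dH(\nu).$$
We set
$$\rho_\lambda(H,\gamma)=\|A(\lambda,\lambda)\|,\qquad v_j=\frac2j\iint\operatorname{tr}A(u,v)^j\,\omega(du)\,\omega(dv),\qquad V_\lambda(H,\gamma)=\sum_{j\ge1}v_j.$$

For real $u,v\ge\lambda$, the matrix $A(u,v)$ is symmetric with nonnegative entries, so $v_j\ge0$. Condition (1) is exactly $\rho_\lambda(H_\theta,\gamma^{(n)})<1$. When $\rho_\lambda<1$, summing the series gives
$$V_\lambda=-2\iint\log\det\{I-A(u,v)\}\,\omega(du)\,\omega(dv). \tag{3}$$

**Lemma 2.5.** *Let $H$ be supported in $I_M$, let $\gamma$ range over a bounded set, and let $|A|$ denote the entrywise absolute value.*

1. *For complex $u,v$, we have $\||A(u,v)|\|^2\le\|A(u,\bar u)\|\,\|A(v,\bar v)\|$.*
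2. *For $u\ge\lambda$, we have $\|A(u,u)\|\le\rho_\lambda\,(M+\lambda^2)/(M+u^2)$. Moreover, $\rho_\lambda$ does not decrease when mass of $H$ is moved to the right.*
3. *$V_\lambda$ is bounded and continuous in $(H,\gamma)$ on the set $\{\rho_\lambda\le1\}$.*

*Proof.* For (1), apply the Cauchy–Schwarz inequality first to each entry and then to the bilinear form on nonnegative unit vectors.

For (2), let $z$ be a nonnegative unit vector and put $x=\nu/(\nu+u^2)$. Then
$$z^{\mathsf T}A(u,u)z=\int\{(p-q)x^2+qx\}\,dH,\qquad p=\gamma_1z_1^2+\gamma_2z_2^2\ \ge\ q=2\sqrt{\gamma_1\gamma_2}\,z_1z_2.$$
The variable $x$ is nondecreasing in $\nu$, and it is at most $(M+\lambda^2)/(M+u^2)$ times its value at $u=\lambda$. Both claims follow.

For (3), parts (1) and (2) give
$$\|A(u,v)\|\le g(u,v):=\frac{M+\lambda^2}{\sqrt{(M+u^2)(M+v^2)}}.$$
Both $\operatorname{tr}A$ and $\operatorname{tr}A^2$ are at most $C/\{(1+u^2)(1+v^2)\}$. Therefore
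$$\sum_j\frac{\operatorname{tr}A^j}{j}\le\frac{C\{1+|\log(1-g)|\}}{(1+u^2)(1+v^2)}.$$
The right side is integrable, and dominated convergence applies. ∎

The matrices $r_u$ arise from the following linearization. Let $\Delta=\Delta_1\oplus\Delta_2$, where the $\Delta_a$ are symmetric. Let $R_u$ be the $2n\times2n$ matrix whose $(a,a')$ block is $\operatorname{diag}_i\big(r_u(\nu_i)_{aa'}\big)$.

**Lemma 2.6.** *If $\Sigma_a=S^{1/2}(I+\Delta_a)S^{1/2}$, then for small $\Delta$,*
$$\log\frac{\det(u^2I+\Sigma_1\Sigma_2)}{\det(u^2I+S^2)}=\sum_{j\ge1}\frac{(-1)^{j-1}}jQ_j^u(\Delta),$$
*where, with indices modulo $j$,*
$$Q_j^u(\Delta)=\operatorname{tr}(R_u\Delta)^j=\sum_{a\in\{1,2\}^j}\ \sum_{x\in\{1,\dots,n\}^j}\ \prod_{l=1}^jr_u(\nu_{x_l})_{a_{l-1}a_l}(\Delta_{a_l})_{x_lx_{l+1}}. \tag{4}$$

*Proof.* By the Schur complement formula,
$$\det(u^2I+\Sigma_1\Sigma_2)=\det(S^2)\det\begin{pmatrix}I+\Delta_1&uS^{-1}\\-uS^{-1}&I+\Delta_2\end{pmatrix}.$$
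The block matrix equals $R_u^{-1}+\Delta$, so the ratio of determinants is $\det(I+R_u\Delta)$. ∎

## 3. Efficient Estimation of the Regularized Cost

By (2), $f$ is holomorphic on $\mathbb C\setminus(-\infty,-\lambda^2]$. For $0<\eta<1$, let
$$\Omega_\eta=\{\zeta:\ \eta\le|\zeta+\lambda^2|\le1/\eta,\ \ |\arg(\zeta+\lambda^2)|\le\pi-\eta\},$$
and let $\Gamma_\eta$ be its positively oriented boundary.

We use the Bernstein–Walsh theorem [21, Section 6.3]: a function holomorphic near a compact set with connected complement is approximated on that set, with error at most $Ce^{-cK}$, by polynomials of degree $K$. Put $K_n=\lceil(\log n)^2\rceil$. If $\eta_n\downarrow0$ slowly enough, then for large $n$ there are polynomials $p_n$ of degree at most $K_n$ with
$$|p_n-f|\le n^{-2}\quad\text{on }\Omega_{\eta_n}.$$
Averaging $p_n(\zeta)$ with $\overline{p_n(\bar\zeta)}$ makes the coefficients real. By Cauchy's estimate, $p_n'\to f'$ uniformly on each fixed $\Omega_\eta$.

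**Definition 3.1** (The estimator). Let $T_0=n$. For $k\ge1$, let $T_k$ be the average of
$$\operatorname{tr}\big(X_{i_1}X_{i_1}^{\mathsf T}\,Y_{l_1}Y_{l_1}^{\mathsf T}\cdots X_{i_k}X_{i_k}^{\mathsf T}\,Y_{l_k}Y_{l_k}^{\mathsf T}\big)$$
over distinct $i_1,\dots,i_k$ and distinct $l_1,\dots,l_k$. For a polynomial $p(\zeta)=\sum_kb_k\zeta^k$, put $T[p]=\sum_kb_kT_k$. We define $\hat F_\lambda=T[p_n]$.

The statistic $T[p]$ is unbiased for $\sum_ip(\nu_i)$ and invariant under $(X,Y)\mapsto(GX,G^{-\mathsf T}Y)$. To compute its variance, we may therefore assume $\Sigma_1=\Sigma_2=S$.

For each observation $Z$, form the centered matrix $S^{-1/2}ZZ^{\mathsf T}S^{-1/2}-I$. Its entries $(x,y)$ and $(x',y')$ have covariance $\delta_{xx'}\delta_{yy'}+\delta_{xy'}\delta_{yx'}$. Given a monomial in the entries of $\Delta$, replace its factors from $\Delta_a$ by the corresponding entries of the centered matrices of distinct observations in sample $a$, and average over the choices of observations. This extends to a linear map $\mathcal U$ on polynomials. Expanding each factor of $T_k$ about its mean gives
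$$T[p]=\mathcal U\Phi,\qquad \Phi(\Delta)=\operatorname{tr}p\big(S(I+\Delta_1)S(I+\Delta_2)\big).$$

Define a bilinear form on monomials of degree $j$ by
$$\Big\langle\prod_l(\Delta_{a_l})_{x_ly_l},\ \prod_l(\Delta_{a_l'})_{x_l'y_l'}\Big\rangle=\sum_{\sigma\in\mathfrak S_j}\prod_l\frac{\delta_{a_la'_{\sigma l}}}{N_{a_l}}\big(\delta_{x_lx'_{\sigma l}}\delta_{y_ly'_{\sigma l}}+\delta_{x_ly'_{\sigma l}}\delta_{y_lx'_{\sigma l}}\big).$$
In a product of two terms produced by $\mathcal U$, any observation that occurs only once makes the expectation zero. Thus different bidegrees in $(\Delta_1,\Delta_2)$ are uncorrelated. In bidegree $(j_1,j_2)$, the covariance is the form above, with each $N_a^{j_a}$ replaced by the falling factorial $(N_a)_{j_a}$. If $\Phi_j$ is the homogeneous part of degree $j$ and $\deg p\le K\le K_n$, it follows that
$$\operatorname{Var}T[p]=\{1+O(K^2/n)\}\sum_{j=1}^{2K}\langle\Phi_j,\Phi_j\rangle. \tag{5}$$

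In the rest of this section, $A$ is formed from $H_\theta$ and $\gamma^{(n)}$.

**Lemma 3.2.** *Suppose that the entries of $r_u(\nu_i)$ and $r_v(\nu_i)$ are uniformly bounded, and that $\||A(u,v)|\|\le\varrho$ with $\varrho\ge1/2$. For large $n$ and $1\le j\le n^{1/5}$,*
$$\big|\langle Q_j^u,Q_j^v\rangle-2j\operatorname{tr}A(u,v)^j\big|\le Cj^4\varrho^j/n.$$

*Proof.* Represent each copy of (4) by a $j$-gon, with an index $x_l$ on each vertex and a label $a_l$ on each edge. The bilinear form is a sum over *gluings*, that is, bijections between the edges of the two polygons together with an orientation for each matched pair. Glued edges carry the same label. We split each factor $1/N_a$ equally between the two ends of its edge in the first polygon.

A gluing identifies the vertices in classes. Each class has equally many vertices from the two polygons, and each class carries one free index. Call a vertex *simple* if its class has one vertex from each polygon. At a simple vertex with adjacent labels $a,a'$, summing over the index gives $\pm A(u,v)_{aa'}$. The minus sign occurs exactly when $a\neq a'$ and the orientation is reversed.

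All vertices are simple precisely for the $2j$ rotations and reflections. The label changes an even number of times around a polygon. Hence each of these gluings contributes $\operatorname{tr}A(u,v)^j$.

Any other gluing has $t\ge2$ nonsimple vertices in each polygon. Cutting at these vertices leaves $t$ paths in each polygon, and the gluing maps paths isomorphically to paths. The number of such gluings is therefore at most
$$\binom jt^2t!\,2^t\le(2j^2)^t.$$
There are at most $t/2$ nonsimple classes, so these vertices contribute at most $(C/n)^tn^{t/2}$. After summing over labels, a path with $k$ interior vertices contributes at most $\mathbf 1^{\mathsf T}|A|^k\mathbf 1\le2\varrho^k$. The total error is thus at most
$$\varrho^j\sum_{t\ge2}\big(Cj^2/\sqrt n\big)^t,$$
which proves the lemma. ∎

**Theorem 3.3.** *Fix $M>1$ and $\delta\in(0,1)$.*

1. *Uniformly over pairs $\theta$ with spectrum in $I_M$ and $\rho_\lambda(H_\theta,\gamma^{(n)})\le1-\delta$,*
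$$E_\theta(\hat F_\lambda-F_\lambda)^2=V_\lambda(H_\theta,\gamma^{(n)})+o(1).$$
2. *There are $c>0$ and an estimator whose mean squared error is at most $n^{2-c}$, for large $n$, at all pairs with spectrum in $I_M$.*

*Proof.* Write $\zeta=-u^2$ and $\zeta'=-v^2$. Both $Q_j^u$ and $\operatorname{tr}A(u,v)^j$ are even in $u$, so they are rational in $\zeta$. Choose $\eta$ so small that $I_M$ lies in the interior of $\Omega_\eta$. The argument principle, an integration by parts, and Lemma 2.6 give
$$\Phi_j=\frac{(-1)^j}{2\pi i\,j}\oint_{\Gamma_\eta}p'(\zeta)\,Q_j^u\,d\zeta. \tag{6}$$

(1) The entries of $A(u,\bar u)$ are constant multiples of the integrals of
$$\frac{\nu^2}{|\nu-\zeta|^2}\qquad\text{and}\qquad\frac{\nu|\zeta|}{|\nu-\zeta|^2}.$$
These functions are uniformly continuous for $\nu\in I_M$ and $\zeta$ near $[-\infty,-\lambda^2]$ in the Riemann sphere. On that ray, $\|A(u,\bar u)\|\le1-\delta$ by Lemma 2.5(2). As $\eta\downarrow0$, the contour $\Gamma_\eta$ approaches the ray in the spherical metric. By Lemma 2.5(1), we can therefore fix $\eta$ such that
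$$\||A(u,v)|\|\le\varrho:=1-\delta/2\qquad(\zeta,\zeta'\in\Gamma_\eta).$$

Insert (6) with $p=p_n$ into (5) and apply Lemma 3.2. The error terms sum to $O(1/n)$, and the main terms are $O(\varrho^j)$. We may replace $p_n'$ by $f'$ and complete the series, which gives
$$\operatorname{Var}\hat F_\lambda=\sum_{j\ge1}\frac2j\,\frac1{(2\pi i)^2}\oint\!\!\oint f'(\zeta)f'(\zeta')\operatorname{tr}A(u,v)^j\,d\zeta\,d\zeta'+o(1).$$
If $h$ is rational, has its poles in $I_M$, and vanishes at infinity, then (2) and Cauchy's formula for the exterior domain yield
$$\frac1{2\pi i}\oint_{\Gamma_\eta}f'(\zeta)h(\zeta)\,d\zeta=-\int h(-u^2)\,\omega(du).$$
Applying this in both variables identifies the $j$-th term with $v_j$. Finally, the bias of $\hat F_\lambda$ is at most $1/n$.

(2) Take a real polynomial $p$ of degree $K=\lfloor c_1\log n\rfloor$ that approximates $f$ within $Ce^{-cK}$ on $\Omega_{\eta/2}$. The bias of $T[p]$ is at most $Cne^{-cK}$. On $\Gamma_\eta$, both $p'$ and $A$ are bounded. Hence (5), (6), and Lemma 3.2 bound the variance by $C^K$, which is at most $n$ if $c_1$ is small. ∎

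## 4. Minimax Lower Bounds

In this section, $\theta_n$ is regular with limit $H$, and $\varepsilon>0$ is fixed. If $H=\delta_0$, then $\rho_\lambda=V_\lambda=0$, so we assume $H\ne\delta_0$. The idea is to hide many small perturbations by a random rotation and to change them one at a time.

### 4.1. Reduction to a Fixed Dimension

Reduce $\theta_n$ to $(S,S)$. Take a small $\tau\in(0,\varepsilon)$ that is not an atom of $H$. Divide $(\tau,M+1]$ into finitely many intervals whose endpoints are not atoms of $H$ and have ratio at most $e^\tau$. Number the intervals of positive $H$-mass by $b=1,\dots,B$, and denote their masses by $h_b$. Replace all $\nu_i$ in interval $b$ by one point $t_b$ of that interval, and leave the other eigenvalues unchanged.

The new pair, again written $(S,S)$, lies in $U_{\varepsilon/2}(\theta_n)$. It has $B$ scalar blocks, of sizes $n_b\sim h_bn$. Put $H'=\sum_bh_b\delta_{t_b}$. For $u,v\ge\lambda$, the matrix $A(u,v)$ formed from $H'$ converges to the one formed from $H$ as $\tau\downarrow0$. Indeed, if $\lambda>0$ the integrands vanish at $\nu=0$, and if $\lambda=0$ no mass is discarded for small $\tau$.

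Fix an integer $d\ge1$. A *site* consists of $d$ coordinates from each block. Choose $m=\lfloor\sqrt n\rfloor$ disjoint sites. The remaining coordinates of the $B$ blocks form the *background*. One site together with the background has $n_b'=n_b-(m-1)d$ coordinates in block $b$. Unless a limit is taken, $h_b$ and $\gamma_a$ now stand for $n_b'/n$ and $n/N_a$, and $A$ is formed from these values.

Let $\Delta_1,\Delta_2$ be symmetric matrices on a site, and let $\Pi_b$ be the projection onto its part in block $b$. A *word* $w$ of length $|w|=j$ is a $j$-gon with vertex labels $b_1,\dots,b_j$ and edge labels $a_1,\dots,a_j$, where edge $l$ joins vertices $l$ and $l+1$. We define
$$w(\Delta)=\operatorname{tr}(\Pi_{b_1}\Delta_{a_1}\cdots\Pi_{b_j}\Delta_{a_j}),\qquad c_w=\prod_l\frac1{\gamma_{a_l}h_{b_l}},\qquad r_u^w=\prod_lr_u(t_{b_l})_{a_{l-1}a_l}.$$
Both $c_w$ and $r_u^w$ are invariant under the $2j$ rotations and reflections of $w$, because the edge label changes an even number of times. Summing over labels gives
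$$\sum_{|w|=j}\frac{r_u^w\,r_v^w}{c_w}=\operatorname{tr}A(u,v)^j. \tag{7}$$

The functional $F_\lambda$ is additive over direct sums. By Lemmas 2.2 and 2.6, perturbing one site by $\Delta$ changes it by
$$\varphi(\Delta)=\sum_w\varphi_w\,w(\Delta),\qquad \varphi_w=\frac{(-1)^{|w|-1}}{|w|}\int r_u^w\,\omega(du). \tag{8}$$
On a site, $|Q_j^u(\Delta)|\le C\|\Delta\|^j/(1+u^2)$. Thus $\varphi$, summed by degree, is holomorphic and bounded on the complex ball $\|\Delta\|\le1/2$. We also introduce the kernel
$$\mathcal K(\Delta,\Delta')=\exp\Big\{\sum_w\frac{c_w}{2|w|}\,w(\Delta)\,w(\Delta')\Big\}. \tag{9}$$

**Lemma 4.1.** *There are $\delta\in(0,1/2)$ and $C>0$ such that the following holds for large $n$. The kernel $\mathcal K$ is holomorphic and bounded by $C$ for complex $\|\Delta\|,\|\Delta'\|\le\delta$. For every signed measure $\xi$ of total mass zero on the real ball $\|\Delta\|\le\delta$, with total variation $|\xi|$,*
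$$\Big|\int\varphi\,d\xi\Big|\le\mathcal R_n(\varepsilon)^{1/2}\Big\{\Big(\iint\mathcal K\,d\xi\,d\xi\Big)^{1/2}+\frac{C|\xi|}{\sqrt n}\Big\}. \tag{10}$$

*Proof.* For small $\delta$, all pairs $\Sigma_a=S^{1/2}(I+D_a)S^{1/2}$ with $\|D_a\|\le\delta$ belong to $U_\varepsilon(\theta_n)$. This family and $F_\lambda$ are invariant under $\prod_bO(n_b)$. Let $T$ have mean squared error at most $\mathcal R$ on the family. By Jensen's inequality, we may average $T$ over the group and assume that it is invariant.

*Changing one site.* Fix perturbations at all sites but one. Let $T'$ be the conditional expectation of $T$ given the coordinates of the remaining site and the background. The other coordinates are independent of these, and their law does not depend on the perturbation $\Delta$ at the remaining site. Thus $T'$ does not depend on $\Delta$. It is invariant under $\prod_bO(n_b')$ and has variance at most $\mathcal R$ at $\Delta=0$.

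Let $L_\Delta$ be the likelihood ratio of $\Delta$ to $0$, averaged over $\prod_bO(n_b')$. Then $E_\Delta T=E_0[T'L_\Delta]$. Since $\xi$ has total mass zero, the Cauchy–Schwarz inequality gives
$$\Big|\int E_\Delta T\,d\xi\Big|\le\mathcal R^{1/2}\|\xi\|_n,\qquad \|\xi\|_n^2:=\iint E_0[L_\Delta L_{\Delta'}]\,d\xi\,d\xi. \tag{11}$$

*Changing all sites.* Write $\xi=\frac{|\xi|}2(\xi_+-\xi_-)$ with probability measures $\xi_\pm$. Draw the $m$ perturbations independently, either all from $\xi_+$ or all from $\xi_-$. The two means of $F_\lambda$ differ by $\frac{2m}{|\xi|}\int\varphi\,d\xi$. Replacing the sites one at a time and using (11), the two means of $T$ differ by at most $\frac{2m}{|\xi|}\mathcal R^{1/2}\|\xi\|_n$. Under either prior, the means of $T$ and $F_\lambda$ differ by at most $\mathcal R^{1/2}$. Therefore
$$\Big|\int\varphi\,d\xi\Big|\le\mathcal R^{1/2}\big(\|\xi\|_n+|\xi|/m\big). \tag{12}$$

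*The kernel.* A Gaussian integral gives
$$E_0[L_\Delta L_{\Delta'}]=E\prod_a\det\big(I-\Delta_aU\Delta_a'U^{\mathsf T}\big)^{-N_a/2}. \tag{13}$$
Here $U=\bigoplus_bU_b$, and the $U_b$ are the $d\times d$ corners of independent Haar orthogonal matrices of sizes $n_b'$. The density of $U_b$ is proportional to $\det(I-U_b^{\mathsf T}U_b)^{(n_b'-2d-1)/2}$ on $\|U_b\|<1$ [22, Chapter 7].

Let $g$ be the vector of all entries of the matrices $\sqrt{n_b'}\,U_b$. Its density is at most $Ce^{-|g|^2/3}$. On $|g|\le n^{1/8}$, it equals the standard normal density times $1+O((1+|g|^4)/n)$.

The logarithm of the integrand in (13) is bounded in absolute value by $C\delta^2|g|^2$. On $|g|\le n^{1/8}$, it equals $\frac12g^{\mathsf T}\mathcal Mg+O(|g|^4/n)$, where $\mathcal M$ is the symmetric matrix with blocks
$$\mathcal M_{bb'}=\frac1{\sqrt{h_bh_{b'}}}\sum_a\frac1{\gamma_a}\,(\Pi_b\Delta_a\Pi_{b'})\otimes(\Pi_b\Delta_a'\Pi_{b'}).$$
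For small $\delta$, the region $|g|>n^{1/8}$ is negligible, and (13) equals $\det(I-\mathcal M)^{-1/2}+O(1/n)$ uniformly. Since
$$\operatorname{tr}\mathcal M^j=\sum_{|w|=j}c_w\,w(\Delta)\,w(\Delta'),$$
we have $\det(I-\mathcal M)^{-1/2}=\mathcal K$. Decreasing $\delta$ so that $\|\mathcal M\|\le1/2$ also for complex arguments gives the first assertion. Finally, $\mathcal K$ is a positive semidefinite kernel on real matrices by (9), and
$$\|\xi\|_n^2\le\iint\mathcal K\,d\xi\,d\xi+C|\xi|^2/n.$$
Together with (12), this proves (10). ∎

### 4.2. The Exact Constant

**Theorem 4.2.** *For a regular sequence with limit $H$ and every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\mathcal R_n(\varepsilon)\ge V_\lambda(H,\gamma).$$

*Proof.* Fix $J\ge1$ and take $d=J$. For a fixed $\xi$, let $n\to\infty$ in (10). This gives
$$\Big(\int\varphi\,d\xi\Big)^2\le\liminf_n\mathcal R_n(\varepsilon)\iint\mathcal K\,d\xi\,d\xi, \tag{14}$$
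where $h_b$ and $\gamma_a$ now take their limiting values. We may assume that the limit inferior is finite. A differential operator at $0$ without constant term is a limit of finite differences of total mass zero. Hence (14) also holds with such an operator in place of $\xi$.

For a word $w$ of length $j\le J$, let $e_l$ be the $l$-th basis vector of the site in block $b_l$, with $e_{j+1}=e_1$. Put
$$\Delta_a(s)=\sum_{l:\,a_l=a}s_l\,(e_le_{l+1}^{\mathsf T}+e_{l+1}e_l^{\mathsf T}),\qquad D_wg=\partial_{s_1}\cdots\partial_{s_j}\,g(\Delta(s))\big|_{s=0}.$$
Applied to a product of words, $D_w$ counts families of closed walks, with prescribed labels, that together use each edge of the $j$-gon exactly once. Such a family consists of a single circuit. Thus $D_w$ annihilates every product of two or more words, and $D_ww'$ is the number of rotations and reflections that take $w$ to $w'$. This includes $j=1$ and $j=2$, where the polygon is a loop or a double edge.

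Let $D=\sum_{|w|\le J}(\varphi_w/c_w)D_w$. By the symmetry of $\varphi_w$ and $c_w$, we have $Dw=2|w|\varphi_w/c_w$ for $|w|\le J$, and $Dw=0$ otherwise. From (8) and (9),
$$D\varphi=(D\otimes D)\mathcal K=\sum_{|w|\le J}\frac{2|w|\,\varphi_w^2}{c_w}.$$
By (7), the right side is $\sum_{j\le J}v_j$, formed from $H'$. Inequality (14) therefore gives
$$\liminf_n\mathcal R_n(\varepsilon)\ge\sum_{j\le J}v_j.$$
Let $\tau\downarrow0$, using Fatou's lemma, and then let $J\to\infty$. ∎

### 4.3. Polynomial Growth Below the Threshold

To obtain a power of $n$, we need words of length proportional to $\log n$ while the site dimension stays fixed. We achieve this with one complex perturbation that takes prescribed values on all words.

**Theorem 4.3.** *For a regular sequence with $\rho_\lambda(H,\gamma)>1$ and every $\varepsilon>0$, there is $c>0$ such that $\mathcal R_n(\varepsilon)\ge n^c$ for all large $n$.*

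*Proof.* Choose $\tau$ so small that $\rho':=\lim_n\|A(\lambda,\lambda)\|>1$, and take $d=4$.

*Step 1: the perturbation.* Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. In $\bigoplus_b\mathbb R^2$, let $\ell_a$ have component $e_a$ in every block, and let $q_a$ have component $h_b\,r_\lambda(t_b)e_a$ in block $b$. Put $\Lambda_a=\gamma_aq_a\ell_a^{\mathsf T}$. Since
$$\ell_a^{\mathsf T}\Pi_bq_{a'}=h_b\,r_\lambda(t_b)_{aa'},$$
we have $w(\Lambda)=r_\lambda^w/c_w$. By reflection symmetry, $w(\Lambda^{\mathsf T})$ has the same value. Define
$$\Delta_a^*=\Lambda_a\otimes\Xi+\Lambda_a^{\mathsf T}\otimes\Xi^{\mathsf T},\qquad \Xi=\frac12\begin{pmatrix}1&-i\\ i&1\end{pmatrix}.$$
These are complex symmetric matrices on a site, bounded uniformly in $n$. The matrices $\Xi$ and $\Xi^{\mathsf T}$ are complementary rank-one projections, so
$$w(\Delta^*)=w(\overline{\Delta^*})=2r_\lambda^w/c_w.$$

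Let $\varphi^{(j)}$ be the part of $\varphi$ of degree $j$, and let $\mathcal K^{(j)}$ be the part of $\mathcal K$ of degree $j$ in each argument. By (7)–(9),
$$\varphi^{(j)}(\Delta^*)=\frac{2(-1)^{j-1}}j\int\operatorname{tr}A(u,\lambda)^j\,\omega(du),$$
$$\sum_jz^j\,\mathcal K^{(j)}(\Delta^*,\Delta^*)=\det\{I-zA(\lambda,\lambda)\}^{-2}.$$
Choose $1<\rho_-<\rho'<\rho_+$ with $\rho_-^2>\rho_+$. For large $n$, we have $\|A(u,\lambda)\|\ge\rho_-$ on a fixed interval of values of $u$ that starts at $\lambda$. This interval has positive $\omega$-measure. Hence, for even $j$,
$$|\varphi^{(j)}(\Delta^*)|\ge c\rho_-^j/j,\qquad |\mathcal K^{(j)}(\Delta^*,\Delta^*)|\le(j+1)^3\rho_+^j. \tag{15}$$

*Step 2: a real measure that reproduces it.* A polynomial of degree at most $2j$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^{2j}\le6^j$ on the unit circle, by Bernstein's inequality. Its coefficients obey the same bound. By the Hahn–Banach theorem, there is a signed measure $\kappa$ on $[-1,1]$ with
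$$|\kappa|\le6^j,\qquad \int t^k\,d\kappa=\delta_{jk}\quad(0\le k\le2j).$$

Let $L\ge1$ bound $\|\Delta^*\|/\delta$, and put $s=1/(12L^2)$. The matrices
$$\Delta(\psi)=\tfrac12\big(e^{-i\psi}\Delta^*+e^{i\psi}\overline{\Delta^*}\big)$$
are real and symmetric. Define $\xi$ by
$$\int g\,d\xi=\Big(\frac2s\Big)^j\int_0^{2\pi}\!\!\int g\big(st\,\Delta(\psi)\big)\cos(j\psi)\,\kappa(dt)\,\frac{d\psi}{2\pi}.$$
This measure has total mass zero, is supported in $\|\Delta\|\le sL\delta$, and satisfies $|\xi|\le(12/s)^j$. It annihilates homogeneous polynomials of every degree $k\le2j$ other than $j$. For $g$ homogeneous of degree $j$, extracting the top Fourier coefficient in $\psi$ gives
$$\int g\,d\xi=\tfrac12\{g(\Delta^*)+g(\overline{\Delta^*})\}.$$

By Cauchy's estimates on the ball of radius $\delta$, the parts of $\varphi$ of degree above $2j$ contribute at most $C(12/s)^j(sL)^{2j}=C$. The corresponding parts of $\mathcal K$ contribute at most $C(12/s)^{2j}(sL)^{4j}=C$. Since all words agree at $\Delta^*$ and $\overline{\Delta^*}$, we obtain
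$$\int\varphi\,d\xi=\varphi^{(j)}(\Delta^*)+O(1),\qquad \iint\mathcal K\,d\xi\,d\xi=\mathcal K^{(j)}(\Delta^*,\Delta^*)+O(1),$$
uniformly in $j$ and $n$.

*Step 3: the choice of $j$.* Take the largest even $j$ with $(12/s)^j\le\sqrt n$. Then (10) and (15) give
$$\mathcal R_n(\varepsilon)\ge c\,(j+1)^{-5}\big(\rho_-^2/\rho_+\big)^j$$
for large $n$. Since $j\ge c\log n$ and $\rho_-^2>\rho_+$, the theorem follows. ∎

## 5. The Sample-Size Threshold

**Theorem 5.1.** *Let $\lambda\ge0$ and $n/N_a\to\gamma_a\in(0,\infty)$, and let $\theta_n$ be regular with limit $H$.*

1. *If $\rho_\lambda(H,\gamma)<1$, then*
$$\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\mathcal R_n(\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathcal R_n(\varepsilon)=V_\lambda(H,\gamma),$$
*where $V_\lambda$ is given by (3). The estimator $\hat F_\lambda$, which depends neither on $H$ nor on $M$, attains this value.*
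2. *If $\rho_\lambda(H,\gamma)>1$, then for each $\varepsilon>0$ there is $c>0$ such that $n^c\le\mathcal R_n(\varepsilon)\le n^{2-c}$ for all large $n$.*

*Proof.* By the min–max principle, the ordered eigenvalues of a pair in $U_\varepsilon(\theta_n)$ differ from those of $\theta_n$ by factors between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$. They therefore lie in a fixed $I_{M'}$. Their empirical distribution approaches $H$ uniformly as $n\to\infty$ and then $\varepsilon\downarrow0$. Part (1) follows from Theorem 3.3(1), Lemma 2.5(3), and Theorem 4.2. Part (2) follows from Theorems 3.3(2) and 4.3. ∎

The first term of $V_\lambda$ is
$$v_1=2(\gamma_1+\gamma_2)\int\{\nu f'(\nu)\}^2\,dH,$$
which is the limit of the Cramér–Rao bound. Unless $H=\delta_0$, all later terms are positive. The classical bound is therefore not attainable in this regime.

The theorem is unchanged if the means are unknown. The functional $F_\lambda$ does not involve them, and an orthogonal transformation of sample $a$ produces $N_a-1$ independent centered vectors.

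**Corollary 5.1.1.** *In Theorem 5.1, let $N_1=N_2=N$. Then $\rho_\lambda=\lim_n\mathrm{df}_\lambda/N$, where*
$$\mathrm{df}_\lambda=\sum_{i=1}^n\frac{\nu_i}{\nu_i+\lambda^2}=\sum_{i=1}^n\Big(\frac{2c_i}{1+c_i^2}\Big)^2$$
*and the $c_i$ are the canonical correlations of the optimal coupling. Suppose also that the $\nu_i$ are bounded away from zero and that $n/N\to\gamma>1$. Then there is a unique $\lambda_*>0$ with*
$$\gamma\int\frac{\nu}{\nu+\lambda_*^2}\,dH=1.$$
*Case (1) of Theorem 5.1 holds for $\lambda>\lambda_*$, and case (2) holds for $0\le\lambda<\lambda_*$.*

*Proof.* For equal sample sizes, the largest eigenvalue of $A(\lambda,\lambda)$ is its row sum, $\gamma\int\nu/(\nu+\lambda^2)\,dH$. Under the additional assumptions, this decreases strictly and continuously from $\gamma$ to $0$ as $\lambda$ increases. The second expression for $\mathrm{df}_\lambda$ follows from the formula for $c_i$ in the proof of Lemma 2.2. ∎

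The eigenvalues of the optimal cross-covariance decrease with $\lambda$, as shown in [4]. Corollary 5.1.1 gives this loss of correlation a statistical meaning: a direction with canonical correlation $c$ requires $\{2c/(1+c^2)\}^2$ observations from each distribution.

**Corollary 5.1.2.** *Let $\lambda>0$, $N_1=N_2=N$, and $n/N\to\gamma\in(0,\infty)$. Consider the minimax mean squared error for the whole cost $\tilde C_\lambda$ over centered normal pairs with $\Sigma_1,\Sigma_2\preceq I$. It is bounded if $\gamma<1+\lambda^2$. If $\gamma>1+\lambda^2$, it lies between $n^c$ and $n^{2-c}$ for some $c>0$ and all large $n$.*

*Proof.* The sample traces estimate $\operatorname{tr}\Sigma_1+\operatorname{tr}\Sigma_2$ with mean squared error at most $4n/N$. It therefore suffices to treat $F_\lambda$. On this class, all spectra lie in one $I_M$ and $\rho_\lambda\le n/\{N(1+\lambda^2)\}$, so Theorem 3.3 gives both upper bounds. If $\gamma>1+\lambda^2$, apply Theorem 4.3 at $\Sigma_1=\Sigma_2=e^{-\varepsilon}I$. For small $\varepsilon$, this pair has $\rho_\lambda>1$, and its neighborhood $U_\varepsilon$ lies in the class. ∎

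## 6. Conclusions and Future Work

We quantified the statistical benefit of entropy regularization for normal distributions when the sample sizes are proportional to the dimension.

- Under the spectral assumptions of Definition 2.3, regularization replaces the requirement $N_1,N_2>n$ by condition (1). This condition is sharp among all estimators. We did not treat the critical case $\rho_\lambda=1$, and the exact exponent of the risk below the threshold remains open.
- Above the threshold, the local minimax risk for the coupling term is the constant (3). For the whole cost, we obtained the threshold but not the constant. The efficient estimator is a U-statistic of growing order, and we have not studied its numerical implementation.
- Our comparison is between the costs at different values of $\lambda$, each taken as its own target. It would be interesting to obtain similarly exact results for the Kantorovich and barycenter estimators of [4], and for Tsallis-regularized transport between $q$-normal distributions.
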